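# On the Exact Subgraph Hierarchy for the Stable Set Problem on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the random graph $G(n,p)$ with fixed $p\in(0,1)$, and let $q=1-p$. The exact subgraph hierarchy (ESH) and its compressed version (CESH) lead from the Lovász theta function to the stability number $\alpha(G)$ in at most $n$ levels. We ask how many levels a typical graph needs, and what is gained along the way.

For a set of integers $n$ of density one, we prove that with high probability both hierarchies first reach $\alpha(G)$ on level
$$qn\,\frac{\alpha(G)-3}{\alpha(G)-1}+O\!\left(\frac{n}{\log^3 n}\right).$$
Without any restriction on $n$, this level is $qn-\Theta(n/\log n)$.

We also show that on every level $k$ between $2\sqrt{pqn}\log_{1/q}n$ and $qn$ both bounds equal $(2+o(1))\,qn\log_{1/q}(k)/k$. Below this range they have order $\sqrt n$. For $2\le k\le\exp(o(\sqrt{\log n}))$ they are asymptotically equal to Schrijver's bound.

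## 1 Introduction

A stable set of a graph $G=(V,E)$ is a set of pairwise non-adjacent vertices, and the stability number $\alpha(G)$ is the largest size of such a set. Since computing $\alpha(G)$ is NP-hard, much effort has gone into upper bounds. In 1979 Lovász [16] introduced the bound $\vartheta(G)$, the value of a semidefinite program (SDP). Schrijver [20] strengthened it to $\vartheta'(G)$ by requiring the matrix variable to be non-negative.

In 2015 Adams, Anjos, Rendl and Wiegele [1] proposed the exact subgraph hierarchy (ESH). Its $k$-th level imposes an exact subgraph constraint (ESC) on every set of $k$ vertices: the corresponding submatrix must be a convex combination of stable set matrices. Gaar and Rendl [10] developed this into a computational tool. Gaar [8] built the compressed hierarchy (CESH) on a smaller SDP for $\vartheta(G)$ and proved that it is never stronger than the ESH. Both hierarchies equal $\vartheta(G)$ on level $1$ and $\alpha(G)$ on level $n=|V|$.

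Much less is known about the levels in between. In Example 1 of [8], a Hamming graph is solved on level $2$, a Paley graph shows no progress on the first levels, and a random graph improves slowly. Gaar and Pucher [9] explained the second behavior: on a Paley graph the ESH stays at $\vartheta(G)$ up to level $(\sqrt n+3)/2$. For random graphs, Juhász [14] proved that $\vartheta(G)$ has order $\sqrt n$, and Coja-Oghlan [5] also treated its variants. Recently Potechin and Xu [19] showed that $\vartheta(G(n,1/2))=(1+o(1))\sqrt n$. The stability number, in contrast, is logarithmic. This leads to a question that does not seem to have been considered: *how large must the exact subgraphs be to close this gap on a typical graph?*

In this paper we answer the question for $G(n,p)$ with any fixed $p$. For $p=1/2$ and a set of $n$ of density one, almost all graphs on $n$ vertices are first solved on level
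$$\frac n2-\frac{n}{\alpha(G)-1}+O\!\left(\frac n{\log^3n}\right),$$
by the ESH as well as by the CESH. We also describe the earlier levels. For $p=1/2$ the outcome is as follows, where the upper bound in the second row comes from [19].

| Level $k$ | Value of the ESH and of the CESH |
|---|---|
| $2\le k\le \exp(o(\sqrt{\log n}))$ | $(1-o(1))\,\vartheta'(G)$ |
| $k\le\sqrt n\log_2n$ | between $(\frac12-o(1))\sqrt n$ and $(1+o(1))\sqrt n$ |
| $\sqrt n\log_2n\le k\le n/2$ | $(1+o(1))\,n\log_2(k)/k$ |

The main difficulty is that one matrix has to satisfy the ESCs of all $\binom nk$ subgraphs, including very untypical ones. The ESCs in [9] are verified mostly with stable sets of one or two vertices, a method that also works on random graphs up to levels of order $\sqrt n$. To reach the correct level we need exact decompositions into stable sets of logarithmic size, some of them within an additive constant of the maximum.

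Section 2 recalls the hierarchies and gives an upper bound for all graphs. In Section 3 we construct feasible solutions for random graphs. Section 4 contains the main results, Theorems 2, 3 and 4, and Section 5 closes with open questions.

Throughout, $p\in(0,1)$ is fixed, $q=1-p$, $b=1/q$ and $L=\ln n$. Constants may depend on $p$, and in asymptotic statements $n$ is sufficiently large. An event holds with high probability (whp) if its probability tends to $1$. A *non-edge* is a pair of distinct non-adjacent vertices. We write $\overline N(v)$ for the set of vertices forming a non-edge with $v$, and put $d(v)=|\overline N(v)|$ and $d_I(v)=|\overline N(v)\cap I|$. For $I\subseteq V$, the induced subgraph is $G_I$ and the principal submatrix of $X$ is $X_I$. Finally, $\mathbf 1$ is the all-ones vector, $\mathrm{Id}$ is the identity matrix, $\chi^S$ is the incidence vector of $S$, and $\|\cdot\|$ is the spectral norm.

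## 2 The Exact Subgraph Hierarchies

In this section $G$ is an arbitrary graph. We recall the definitions and then bound the CESH one row at a time.

### 2.1 Definition of the Hierarchies

The Lovász theta function has the two formulations
$$\vartheta(G)=\max\{\operatorname{trace}X:\ x=\operatorname{diag}X,\ X-xx^T\succeq0,\ X_{ij}=0\ \forall\{i,j\}\in E\},\tag{$T_{n+1}$}$$
$$\vartheta(G)=\max\{\mathbf 1^TX\mathbf 1:\ \operatorname{trace}X=1,\ X\succeq0,\ X_{ij}=0\ \forall\{i,j\}\in E\}.\tag{$T_n$}$$
Adding entrywise non-negativity to either program gives the same value $\vartheta'(G)$, see Galli and Letchford [11].

**Definition 1.** Let $\operatorname{STAB}(G)$ and $\operatorname{STAB}^2(G)$ be the convex hulls of the vectors $\chi^S$ and of the matrices $\chi^S(\chi^S)^T$, where $S$ ranges over all stable sets, including the empty set. The ESC for $I\subseteq V$ is $X_I\in\operatorname{STAB}^2(G_I)$.

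Adding the ESCs for all $I$ with $|I|=k$ to $(T_{n+1})$ gives the value $z_k^{\mathcal E}(G)$ of the ESH. Adding them to $(T_n)$ gives the value $z_k^{\mathcal C}(G)$ of the CESH. We denote by $\rho^{\mathcal E}(G)$ and $\rho^{\mathcal C}(G)$ the least $k\ge1$ for which the respective value is $\alpha(G)$.

We use three facts from [8]. The ESC for a set implies the ESCs for its subsets. Both hierarchies are non-increasing in $k$. Moreover,
$$\alpha(G)\le z_k^{\mathcal E}(G)\le z_k^{\mathcal C}(G)\le\vartheta(G).\tag{1}$$
So it suffices to bound the CESH from above and the ESH from below. The scaled hierarchy of [8] coincides with the CESH and is therefore covered too.

### 2.2 An Upper Bound for All Graphs

We condition on a vertex being in the stable set, in the spirit of Lovász and Schrijver [17].

**Lemma 1.** *Let $2\le k\le n$ and $\beta\ge0$. Suppose that for every vertex $v$ we have $\sum_w y_w\le\beta$ for all $y\in\mathbb R^{\overline N(v)}$ satisfying*
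$$y_W\in\operatorname{STAB}(G_W)\quad\text{for all }W\subseteq\overline N(v)\text{ with }|W|\le k-1.\tag{2}$$
*Then $z^{\mathcal C}_k(G)\le1+\beta$.*

*Proof.* Let $X$ be feasible on level $k$ of the CESH. If $X_{vv}=0$, then row $v$ vanishes. Otherwise put $y_w=X_{vw}/X_{vv}$. For $W$ as in (2), the ESC for $W\cup\{v\}$ provides a random stable set $S$ with $X_{ij}=\mathbb P(i,j\in S)$ for $i,j\in W\cup\{v\}$. Thus $y_w=\mathbb P(w\in S\mid v\in S)$ for $w\in W$, and (2) holds. Hence row $v$ has sum at most $(1+\beta)X_{vv}$. Summing over $v$ gives the claim. ∎

For a non-edge $\{v,w\}$, let $\alpha_{vw}$ be the largest size of a stable set containing $v$ and $w$.

**Theorem 1.** *For every graph $G$ and $2\le k\le n$,*
$$z_k^{\mathcal C}(G)\le\max\Big\{\alpha(G),\ 1+\frac1{k-1}\max_{v\in V}\sum_{w\in\overline N(v)}(\alpha_{vw}-1)\Big\}.$$

*Proof.* Denote the right-hand side by $1+\beta$. Fix $v$ with $\overline N(v)\ne\emptyset$, let $y$ satisfy (2), and put $c_w=\alpha_{vw}-1$. Every stable set $S\subseteq\overline N(v)$ has $c_w\ge|S|$ for all $w\in S$, so $\sum_{w\in S}1/c_w\le1$. By (2),
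$$\sum_{w\in W}y_w/c_w\le1\quad\text{for all }W\subseteq\overline N(v)\text{ with }|W|\le k-1.$$
The vector $(c_w/\beta)_w$ has entries in $[0,1]$ and sum at most $k-1$. It is therefore a convex combination of incidence vectors of such sets $W$. The same combination of the inequalities gives $\sum_wy_w\le\beta$, and Lemma 1 applies. ∎

Since $\alpha_{vw}\le\alpha(G)$, and since complete graphs are solved on level $1$, we obtain the following.

**Corollary 1.** *If $G$ has minimum degree $\delta(G)$, then $\rho^{\mathcal E}(G)\le\rho^{\mathcal C}(G)\le n-\delta(G)$.*

**Example 1.** On the Paley graph with $17$ vertices, both hierarchies equal $\alpha=3$ on level $9$. The computation in [9, Table 1], which uses a selection of ESCs, gives the upper bound $3.1512$ for this level.

## 3 Exact Subgraph Constraints in Random Graphs

From now on $G=G(n,p)$ and $\varepsilon=1/\lceil L^4\rceil$. In this section we show that a suitable matrix, constant on the diagonal and constant on the non-edges, satisfies all ESCs of order $k$. The inequalities of Hoeffding, McDiarmid (bounded differences) and Janson can be found in [13, Chapter 2].

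### 3.1 Counting Stable Sets

The expected number of stable $s$-sets in $G(m,p)$ is $\mu(m,s)=\binom msq^{\binom s2}$. It satisfies
$$\big(mq^{s/2}/s\big)^s\le\mu(m,s)\le\big(mq^{(s-1)/2}\big)^s/s!\,.\tag{3}$$
In particular, $\mu(m,s)\ge1$ implies $s\le2\log_bm+1$. Put
$$\sigma(m,s)=\sum_{i=2}^s\frac{\binom si\binom{m-s}{s-i}}{\binom ms}\,b^{\binom i2}.$$
Given that an $s$-set $S$ is stable, the expected number of stable $s$-sets sharing at least two vertices with $S$ is $\mu(m,s)\sigma(m,s)$. So the number of stable $s$-sets has variance at most $\mu(m,s)^2\sigma(m,s)$. We need the classical second moment estimate in the following uniform form.

**Lemma 2.** *If $m$ is large and $2\le s\le3\log_bm$, then $\sigma(m,s)\le s\big(bs^4/m^2+1/\mu(m,s)\big)$.*

*Proof.* With falling factorials $(m)_i$, the $i$-th summand is at most $f(i)=\binom si\frac{(s)_i}{(m)_i}b^{\binom i2}$. We have $f(2)\le bs^4/m^2$ and $f(s)=1/\mu(m,s)$. For $2\le i<s$,
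$$\frac{b^i}{sm}\le\frac{f(i+1)}{f(i)}=\frac{(s-i)^2\,b^i}{(i+1)(m-i)}\le\frac{s^2b^i}m.$$
Thus $f(i)\le f(2)$ if $b^i\le m/s^2$, and $f(i)\le f(s)$ if $b^i\ge sm$. In the remaining case $i\ge6$, and
$$f(i)\le(s^2b^{i/2}/m)^i\le(s^{5/2}m^{-1/2})^i\le m^{-2}.\qquad∎$$

### 3.2 Fractional Packings and Colorings

**Definition 2.** A *weighting* $\lambda$ of $G_I$ assigns a weight $\lambda_S\ge0$ to every non-empty stable set $S\subseteq I$. The *load* $\lambda(v)$ of a vertex, or $\lambda(v,w)$ of a pair, is the total weight of the sets containing it. The *mass* of $\lambda$ is $\sum_S\lambda_S$.

To *restrict* $\lambda$ to $I'\subseteq I$, we move the weight of each $S$ to $S\cap I'$ and discard the empty set. This preserves all loads inside $I'$ and does not increase the mass.

We now prove three properties that hold for all large vertex sets simultaneously. Call $v\in I$ *irregular* in $I$ if $\big|d_I(v)-q|I|\big|>\varepsilon|I|$.

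**Lemma 3.** *Whp every $I\subseteq V$ with $|I|\ge\sqrt n$ has at most $3L^{10}$ irregular vertices.*

*Proof.* Let $k=|I|$ and $h=\lceil L^{10}\rceil$. If $I$ violates the claim, then there is a set $B\subseteq I$ of $h$ irregular vertices that all deviate in the same direction. The number of non-edges between $B$ and $I\setminus B$ then differs from its mean by at least $\varepsilon hk/2$. By Hoeffding's inequality this has probability at most $2\exp(-\varepsilon^2hk/2)=\exp(-\Omega(kL^2))$. For each $k$ there are at most $(2n)^k$ choices of $(I,B)$. ∎

A *$t$-packing* of $G_I$ is a weighting supported on sets of size $t$ in which every pair has load at most $1$. Its *deficit* is the sum of $1-\lambda(v,w)$ over the non-edges in $I$. The next proof adapts the idea of Bollobás [4] that a packing number changes little when one edge changes. For integral clique partitions of a single random graph, see Guo, Patton and Warnke [12].

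**Lemma 4.** *Whp, for every $I\subseteq V$ with $k=|I|\ge\sqrt n$ and every integer $4\le t\le(1+q)\log_bk$, the graph $G_I$ has a $t$-packing of deficit at most $k^2L^{-30}$.*

*Proof.* Fix $I$ and $t$, and put $\eta=L^{-33}$. For a pair $e=\{v,w\}\subseteq I$, let $Y_e$ count the stable $(t-2)$-sets in $M=\overline N(v)\cap\overline N(w)\cap I$. Its mean is $D=\binom{k-2}{t-2}q^{\binom t2-1}$.

With probability $1-O(k^{-1/3})$, the size $m$ of $M$ is within $k^{2/3}$ of $q^2k$. Given such a set $M$, the graph $G_M$ is distributed as $G(m,p)$. The conditional mean of $Y_e$ is then
$$\mu(m,t-2)=(1+O(Lk^{-1/3}))D,$$
and by (3) it is at least $k^{p/2}$. Lemma 2 and Chebyshev's inequality give $\mathbb P(Y_e<(1-\eta)D)\le\eta$. Therefore
$$\mathbb E(Y_e-D)_+=\mathbb E(D-Y_e)_+\le2\eta D.$$

Give every stable $t$-set in $I$ the weight $1/D$. The expected mass is $q\binom k2/\binom t2$, and a non-edge $e$ has load $Y_e/D$. We obtain a $t$-packing by removing, for each $e$, total weight at most $(Y_e/D-1)_+$ from the sets containing $e$.

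Let $\nu$ be the largest mass of a $t$-packing. The smallest deficit $\ell$ is the number of non-edges in $I$ minus $\binom t2\nu$. Hence
$$\mathbb E\ell\le2\eta\binom t2\binom k2\le\tfrac12k^2L^{-30}.$$
Changing the status of one pair changes $\nu$ by at most $1$, and thus $\ell$ by at most $t^2$. McDiarmid's inequality gives
$$\mathbb P(\ell>k^2L^{-30})\le\exp(-\Omega(k^2L^{-64}))\le n^{-2k}.$$
A union bound over $k$, $I$ and $t$ finishes the proof. ∎

The third property is a fractional coloring that avoids any prescribed sparse set of pairs.

**Lemma 5.** *Whp the following holds for all integers $m$, $s\ge2$ and $\Delta\geq1$ with*
$$\sqrt n/2\le m\le n,\qquad \min\{m^2,\mu(m,s)\}\ge m\Delta L^{12}.$$
*Let $W\subseteq V$ with $|W|\le m$, and let $F$ be a graph on $W$ of maximum degree at most $\Delta$. Then $G_W$ has a weighting of mass at most $m/s+2\varepsilon m$ in which every vertex has load $1$, and which uses only sets that have size at most $s$ and contain no edge of $F$.*

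*Proof.* By restriction we may assume $|W|=m$. Fix $W$, $F$ and a function $u:W\to\{0,\frac1m,\dots,1\}$ with $u(W)\le(1-\varepsilon)m/s$, where $u(S)=\sum_{w\in S}u(w)$. Let $\mathcal F$ be the family of $s$-sets $S\subseteq W$ that satisfy $u(S)<1$ and contain no edge of $F$.

By Markov's inequality, a uniformly random $s$-set has $u(S)<1$ with probability at least $\varepsilon$. It contains an edge of $F$ with probability at most $\binom s2\Delta/(m-1)\le\varepsilon/2$. So $|\mathcal F|\ge\frac\varepsilon2\binom ms$.

Let $Z$ count the stable members of $\mathcal F$. Janson's inequality states that $\mathbb P(Z=0)\le\exp(-(\mathbb EZ)^2/(2\Gamma))$. Here $\Gamma$ is the expected number of ordered pairs of stable members, possibly equal, that share at least two vertices. We have $\Gamma\le\mathbb EZ\cdot\mu(m,s)\sigma(m,s)$ and $\mathbb EZ\ge\frac\varepsilon2\mu(m,s)$. With Lemma 2,
$$\mathbb P(Z=0)\le\exp\Big(-\frac{\varepsilon}{4\sigma(m,s)}\Big)=\exp(-\Omega(m\Delta L^3)).$$
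There are at most $n^m(m+1)^{m\Delta+m}=\exp(O(m\Delta L))$ choices of $(W,F,u)$. Hence whp every such family, for all $m,s,\Delta$, has a stable member. Assume this event.

Consider weightings on the stable $s$-sets of $W$ without an edge of $F$, with all vertex loads at most $1$. Let $\nu$ be their largest mass, and suppose $\nu<(1-2\varepsilon)m/s$. By linear programming duality there is $u:W\to[0,1]$ with $u(W)=\nu$ and $u(S)\ge1$ for all these sets. Rounding $u$ up to multiples of $1/m$ increases $u(W)$ by at most $1\le\varepsilon m/s$. The resulting family $\mathcal F$ has no stable member, a contradiction.

So $(1-2\varepsilon)m/s\le\nu\le m/s$. Completing an optimal weighting with singletons gives mass $\nu+(m-s\nu)\le m/s+2\varepsilon m$. ∎

### 3.3 Construction of a Feasible Solution

**Definition 3.** A pair of integers $(k,s)$ is *admissible* if $\sqrt n\le k\le qn$, $s\ge\log_bk$ and $\mu(k,s)\ge kL^{30}$. For such a pair we put $\Lambda=k/s+5\varepsilon k$.

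Admissibility implies $s\le2\log_bk+1$, so $s=\Theta(L)$. The following decomposition is the core of our lower bounds.

**Lemma 6.** *Whp, for every admissible $(k,s)$ and every $I\subseteq V$ with $|I|=k$, the graph $G_I$ has a weighting in which every non-edge has load exactly $1$, every vertex has load exactly $\Lambda$, and the mass is at most*
$$\frac{k^2}{s(qs+1)}+O(\varepsilon k^2).$$

*Proof.* Assume the conclusions of Lemmas 3, 4 and 5. We build the weighting in three steps.

*Step 1: most vertices.* Let $a=qs$ and $r=\lfloor a\rfloor$. Choose $\theta_r,\theta_{r+1}\ge0$ with
$$\sum_j\theta_j=1,\qquad\sum_j\frac{\theta_j}j=\frac1a,$$
where $j$ ranges over $\{r,r+1\}$. Since $4\le j+1\le2q\log_bk+3\le(1+q)\log_bk$, Lemma 4 provides a $(j+1)$-packing $\lambda^j$ of $G_I$. Put
$$\ell_j(v)=\sum_{w\in\overline N(v)\cap I}(1-\lambda^j(v,w)),\qquad\text{so that}\qquad\lambda^j(v)=\frac{d_I(v)-\ell_j(v)}j.$$

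Let $B$ consist of the irregular vertices of $I$ and the vertices with $\ell_j(v)>\varepsilon k$ for some $j$. Then $|B|=O(kL^{-26})$. Let $I'=I\setminus B$, and let $\lambda$ be the restriction of $(1-2\varepsilon)\sum_j\theta_j\lambda^j$ to $I'$. All pair loads of $\lambda$ are at most $1-2\varepsilon$, and every $v\in I'$ satisfies
$$|\lambda(v)-k/s|\le\varepsilon k,\qquad\sum_{w\in\overline N(v)\cap I'}(1-\lambda(v,w))\le3\varepsilon k.\tag{4}$$

To estimate the mass, multiply the identity
$$\frac1{j+1}=\frac1{a+1}-\frac{j-a}{(a+1)^2}+\frac{(j-a)^2}{(a+1)^2(j+1)}$$
by $\theta_j/j$ and sum over $j$. The middle term cancels, so
$$\sum_j\frac{\theta_j}{j(j+1)}=\frac1{a(a+1)}+O(L^{-4}).$$
By Lemma 3, $I$ contains at most $(q+2\varepsilon)k^2/2$ non-edges. Thus $\lambda^j$ has mass at most $(q+2\varepsilon)k^2/(j(j+1))$, and $\lambda$ has mass at most $k^2/(s(qs+1))+O(\varepsilon k^2)$.

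*Step 2: the non-edges between $B$ and $I'$.* We process the vertices of $B$ one at a time, starting with the irregular ones. For each $v\in B$ we perform $1/\varepsilon$ rounds. In a round, let $W=\overline N(v)\cap I'$, and let $F$ consist of the pairs in $W$ that have so far received load at least $\varepsilon$ during Step 2. We take a weighting $\kappa$ from Lemma 5 for $W$ and $F$, and add weight $\varepsilon\kappa_S$ to each stable set $S\cup\{v\}$.

We check that Lemma 5 applies. All sets $S$ will have size at most $s$, so one round adds at most $\varepsilon s$ to the total load of the pairs in $I'$ at any given vertex. After $i$ rounds, $F$ therefore has maximum degree at most $is$.

- If $v$ is irregular, this degree is at most $3L^{10}s/\varepsilon=O(L^{15})$. We use Lemma 5 with the parameters $(k,s,\lfloor L^{16}\rfloor)$.
- Otherwise the degree is at most $|B|s/\varepsilon=O(kL^{-21})$, and $|W|\le(q+\varepsilon)k$. We use the parameters $(k',s',\lfloor kL^{-20}\rfloor)$, where $k'=\lfloor(1+q)k/2\rfloor$ and $s'=\lceil(1+q)s/2\rceil\le s$. Since $s'\le(1+q)\log_bk+2$, inequality (3) gives $\mu(k',s')\ge k^{ps'/3}\ge k^2$, as required.

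As $k'/s'\le k/s$, in both cases $\kappa$ has mass at most $k/s+2\varepsilon k$.

After Step 2, every non-edge between $B$ and $I'$ has load exactly $1$. Every vertex of $B$ has load at most $k/s+2\varepsilon k$, and every vertex of $I'$ has gained at most $|B|\le\varepsilon k$. A pair inside $I'$ gains at most $\varepsilon$ per round, and nothing once it has gained $\varepsilon$. So it gains at most $2\varepsilon$, and its load is still at most $1$.

*Step 3: completion.* We raise the load of each non-edge to $1$ by putting the missing weight on the non-edge itself. A vertex of $B$ gains at most $|B|$, and by (4) a vertex of $I'$ gains at most $3\varepsilon k$. All vertex loads are now at most $\Lambda$, and we raise them to $\Lambda$ with singletons.

The sets used in Steps 2 and 3 are non-empty, so their mass is at most the total vertex load they add. By (4) this is at most $|B|\Lambda+6\varepsilon k^2=O(\varepsilon k^2)$. ∎

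Let $\overline A$ be the adjacency matrix of the complement of $G$, and let $R=\overline A-q(\mathbf 1\mathbf 1^T-\mathrm{Id})$. By the theorem of Füredi and Komlós [7], whp
$$\|R\|\le(2+o(1))\sqrt{pqn}.\tag{5}$$

**Lemma 7.** *Whp every admissible $(k,s)$ with $k/s\ge\|R\|+1$ satisfies*
$$z_k^{\mathcal E}(G)\ge1+\big(1-O(L^{-3})\big)\frac{qns}k.$$

*Proof.* Define
$$\xi=\frac q\Lambda+\frac1n\Big(1-\frac{\|R\|+1}\Lambda\Big),\qquad X=\xi\Big(\mathrm{Id}+\frac1\Lambda\overline A\Big),\qquad x=\xi\mathbf 1.$$
Since $\xi\ge q/\Lambda$ and $\mathbf 1\mathbf 1^T\preceq n\,\mathrm{Id}$,
$$\frac1\xi(X-xx^T)=\Big(1-\frac q\Lambda\Big)\mathrm{Id}+\frac R\Lambda-\Big(\xi-\frac q\Lambda\Big)\mathbf 1\mathbf 1^T\succeq\frac p\Lambda\,\mathrm{Id}.$$
So $X$ is feasible for $(T_{n+1})$.

Let $|I|=k$, and let $\lambda$ be the weighting of Lemma 6. Then
$$X_I=\sum_S\frac{\xi\lambda_S}\Lambda\,\chi^S(\chi^S)^T.$$
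We have $1/\Lambda\le s/k$ and $\xi k\le qs+k/n\le qs+q$. The coefficients therefore sum to at most
$$\frac{(qs+q)s}{k^2}\Big(\frac{k^2}{s(qs+1)}+O(\varepsilon k^2)\Big)=1-\frac p{qs+1}+O(L^{-2})<1.$$
Giving the remaining weight to the empty set proves the ESC for $I$.

The objective value is $n\xi=1+(qn-\|R\|-1)/\Lambda$. The claim follows from (5) and $\Lambda=(1+O(L^{-3}))k/s$. ∎

## 4 The Hierarchies on Random Graphs

In this section we first combine the bounds of Sections 2 and 3. We then treat the low levels by a separate argument and compare with other hierarchies. We use throughout that whp $|d(v)-qn|\le n^{2/3}$ for all $v$.

### 4.1 The Intermediate Levels

For $W\subseteq V$, the matrix $\mathrm{Id}+R_W/p$ has entry $1$ on the diagonal and on every non-edge. Its inner product with a feasible matrix of $(T_n)$ for $G_W$ is thus the objective value. This gives the standard bound
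$$\vartheta(G_W)\le1+\|R_W\|/p.\tag{6}$$

**Theorem 2.** *Let $k_0=2\sqrt{pqn}\log_bn$. Whp the following holds for all $k$ simultaneously, with error terms independent of $k$.*

*(a) If $k_0\le k\le qn$, then $z_k^{\mathcal E}(G)$ and $z_k^{\mathcal C}(G)$ both equal*
$$(2+o(1))\,\frac{qn\log_bk}k.$$

*(b) If $k\le k_0$, then both lie between $(\frac12-o(1))\sqrt{qn/p}$ and $(2+o(1))\sqrt{qn/p}$.*

*Proof.* For the lower bound in (a), fix $\gamma\in(0,\frac12)$ and let $s=\lfloor(2-\gamma)\log_bk\rfloor$. By (3) we have $\mu(k,s)\ge(k^{\gamma/2}/s)^s$, so $(k,s)$ is admissible. By (5),
$$\frac ks\ge\frac{k_0}{(2-\gamma)\log_bk_0}=\Big(\frac4{2-\gamma}-o(1)\Big)\sqrt{pqn}\ge\|R\|+1.$$
Lemma 7 gives $z^{\mathcal E}_k(G)\ge(2-\gamma-o(1))\,qn\log_b(k)/k$, and $\gamma$ is arbitrary.

For the upper bound, let $r=\lceil2\log_bk\rceil$ and fix $v$. If $d(v)\ge k$, order $\overline N(v)$ cyclically by the vertex labels and consider the $d(v)$ intervals $W$ of length $k-1$. Otherwise consider only $W=\overline N(v)$.

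Given $\overline N(v)$, each such $W$ contains a stable $(r+1)$-set with probability at most $\mu(k,r+1)\le1/(r+1)!=n^{-\omega(1)}$. So whp $\alpha(G_W)\le r$ for all $v$, $k$ and $W$. If $y$ satisfies (2), summing the inequalities $\sum_{w\in W}y_w\le r$ yields
$$\sum_wy_w\le r\max\Big\{1,\frac{d(v)}{k-1}\Big\}\le(2+o(1))\frac{qn\log_bk}k.$$
Lemma 1 and (1) complete the proof of (a).

In (b), the lower bound follows from (a) for $\lceil k_0\rceil$ and monotonicity. The upper bound follows from (1), (5) and (6). ∎

### 4.2 The First Exact Level

To locate the level on which $\alpha(G)$ is reached, put
$$\alpha^-=\max\{a:\mu(n,a)\ge L^{40}\},\qquad\alpha^+=\max\{a:\mu(n,a)\ge L^{-40}\}.$$
The next lemma is a version of the classical two-point concentration of the stability number, see [13, Chapter 7].

**Lemma 8.** *We have $\alpha^\pm=2\log_b(n/L)+O(1)$ and $\alpha^+\le\alpha^-+1$, and whp $\alpha^-\le\alpha(G)\le\alpha^+$. The integers $n$ with $\alpha^-=\alpha^+$ have density one. Moreover, if $a=\alpha^++O(1)$ and $m=(1+O(1/L))qn$, then*
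$$\mu(m,a-3)=\Theta\Big(\frac nL\,\mu(n,a)\Big).\tag{7}$$

*Proof.* By (3) we have $\mu(n,a)^{1/a}=\Theta(nb^{-a/2}/a)$, which gives the first claim. For $a=\alpha^++O(1)$ it follows that $b^a=\Theta(n^2/L^2)$, and hence
$$\frac{\mu(n,a-1)}{\mu(n,a)}=\frac{ab^{a-1}}{n-a+1}=\Theta\Big(\frac nL\Big),\qquad\frac{\mu(m,a)}{\mu(n,a)}=\Theta(q^a)=\Theta\Big(\frac{L^2}{n^2}\Big).$$
These estimates imply (7) and $\alpha^+\le\alpha^-+1$. Markov's inequality gives $\alpha(G)\le\alpha^+$ whp. Chebyshev's inequality and Lemma 2 give $\alpha(G)\ge\alpha^-$ whp.

For $n\in[N,2N]$, the number $\alpha^+$ takes $O(1)$ values $a$. If $\alpha^-\ne\alpha^+=a$, then $|\ln\mu(n,a)|\le40\ln\ln(2N)$. Since $\mu(n',a)/\mu(n,a)\ge(n'/n)^a$ for $n'\ge n$, only $O(N\ln\ln N/\ln N)$ integers in $[N,2N]$ have this property. ∎

**Theorem 3.** *Whp*
$$qn\,\frac{\alpha^--3}{\alpha(G)-1}-O\Big(\frac n{L^3}\Big)\le\rho^{\mathcal E}(G)\le\rho^{\mathcal C}(G)\le qn\,\frac{\alpha^+-3}{\alpha(G)-1}+O\Big(\frac n{L^3}\Big).$$
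*In particular, both levels are $qn-\Theta(n/\log n)$. Along a set of integers $n$ of density one, whp both are*
$$qn\,\frac{\alpha(G)-3}{\alpha(G)-1}+O\Big(\frac n{\log^3n}\Big).$$

*Proof.* For the lower bound, let $s=\alpha^--3$ and
$$k=\Big\lfloor\frac{qns}{\alpha(G)-1}-\frac{Cn}{L^3}\Big\rfloor$$
with a constant $C>0$. By Lemma 8, whp $k\le qn$ and $k=(1-O(1/L))qn$. By (7) we have $\mu(k,s)=\Omega(nL^{39})$, so $(k,s)$ is admissible. Also $k/s\ge\|R\|+1$ by (5).

Lemma 7 holds for all admissible pairs simultaneously, so it applies although $k$ depends on $G$. For sufficiently large $C$ it gives $z_k^{\mathcal E}(G)>\alpha(G)$. Hence $\rho^{\mathcal E}(G)>k$.

For the upper bound, let $Z_v$ count the stable sets of size $\alpha^+-2$ in $\overline N(v)$. Condition on a set $\overline N(v)$ with $|d(v)-qn|\le n^{2/3}$. By (7) with $a=\alpha^++1$, the mean of $Z_v$ is $O(nL^{-41})$. By Lemma 2 its variance is $O(nL^{-40})$. Chebyshev's inequality gives $\mathbb P(Z_v>n/L^3)=O(L^{-34}/n)$. So whp $Z_v\le n/L^3$ for every $v$.

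The sets counted by $Z_v$ then cover $O(n/L^2)$ vertices $w$, and for these we use $\alpha_{vw}-1\le\alpha^+-1$. Every other $w\in\overline N(v)$ has $\alpha_{vw}-1\le\alpha^+-3$. Consequently
$$\max_v\sum_{w\in\overline N(v)}(\alpha_{vw}-1)\le qn(\alpha^+-3)+O(n/L^2).$$
By Theorem 1, the CESH equals $\alpha(G)$ as soon as $(k-1)(\alpha(G)-1)$ is at least this quantity. This proves the upper bound.

The last two claims follow from Lemma 8, which gives $\alpha(G)-4\le\alpha^--3\le\alpha^+-3\le\alpha(G)-2$ whp. ∎

### 4.3 The Low Levels

For small $k$, Theorem 2 leaves room for an improvement by a constant factor. We now show that, up to a level growing faster than every power of $\log n$, any such improvement is already achieved by non-negativity.

Let $P(G)$ be the set of non-negative feasible matrices of $(T_{n+1})$. It is convex and compact, and its largest trace is $\vartheta'(G)$. It is closed under *deleting* a vertex, by which we mean setting its row and column to zero. The following observation is the argument of [9, Lemma 13].

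**Observation 1.** *If $X\in P(G)$ satisfies $X_{ii}\le1/k$ and $X_{ij}\le X_{ii}/k$ for all $i\ne j$, then $X$ satisfies all ESCs of order $k$.*

*Proof.* Let $|I|=k$. Give each non-edge $\{i,j\}\subseteq I$ the weight $X_{ij}$, and each singleton $\{i\}\subseteq I$ the weight $X_{ii}-\sum_{j\in I\setminus\{i\}}X_{ij}\ge0$. The total is at most $\operatorname{trace}X_I\le1$, and the empty set receives the rest. ∎

So we need a nearly optimal matrix in $P(G)$ without large off-diagonal entries. We obtain it by averaging optimal solutions of large induced subgraphs. The next lemma shows that a rare event seldom occurs in many of these subgraphs at once. Its proof adapts the hypercontractive argument of Kahn, Kalai and Linial [15] to the removal of vertices.

**Lemma 9.** *There is a constant $c>0$ with the following property. Let $\gamma\in(0,1)$, and let $U$ range over the subsets of $V$ of size $\lfloor(1-\gamma)n\rfloor$. Let $f^U$ be a $\{0,1\}$-valued function of $G_U$ with $\mathbb Ef^U\le\pi\le n^{-1/2}$, and let $g$ be the average of the functions $f^U$. Then $\mathbb Eg^2\le2\pi e^{-c\gamma\sqrt L}$.*

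*Proof.* Use the orthonormal $p$-biased Fourier basis, which is indexed by sets $H$ of vertex pairs. Let $v(H)$ be the number of vertices covered by $H$. The coefficient $\widehat{f^U}(H)$ vanishes unless $U$ contains all these vertices, which holds for at most a fraction $(1-\gamma)^{v(H)}$ of the sets $U$. By the Cauchy–Schwarz inequality,
$$\widehat g(H)^2\le(1-\gamma)^{v(H)}\operatorname{avg}_U\widehat{f^U}(H)^2.$$

There is a constant $C_1=C_1(p)>1$ such that $\|h\|_4\le C_1^d\|h\|_2$ for every function $h$ of degree at most $d$, see [18, Chapter 10]. If $h$ is the part of $f^U$ of degree at most $d$, then Hölder's inequality gives
$$\|h\|_2^2=\mathbb E(f^Uh)\le\pi^{3/4}C_1^d\|h\|_2,$$
so $\|h\|_2^2\le C_1^{2d}\pi^{3/2}$.

If $v(H)\le r$, then $|H|\le r^2$. Splitting Parseval's sum according to whether $v(H)\le r$, we obtain
$$\mathbb Eg^2\le C_1^{2r^2}\pi^{3/2}+(1-\gamma)^r\pi.$$
Now take $r=c\sqrt L$, with $c$ so small that $C_1^{2r^2}\le n^{1/8}$. ∎

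**Theorem 4.** *Let $K=K(n)\ge2$ be an integer with $\ln K=o(\sqrt{\ln n})$. Then whp, for all $2\le k\le K$,*
$$(1-o(1))\,\vartheta'(G)\le z_k^{\mathcal E}(G)\le z_k^{\mathcal C}(G)\le\vartheta'(G).$$

*Proof.* ESCs of order $2$ imply non-negativity, which gives the upper bound. With Theorem 2(b) it also gives $\vartheta'(G)=\Omega(\sqrt n)$ whp. It remains to bound $z_K^{\mathcal E}(G)$ from below.

For $|W|=m$ and $\tau>0$ we have $\mathbb P(\|R_W\|>C_2(\sqrt m+\tau))\le4e^{-\tau^2}$ with a constant $C_2$, see [21, Section 4.4]. Take $\tau^2=2mL$ and a union bound over $W$. By (5) and (6), there is a constant $C$ such that whp
$$\vartheta(G)\le C\sqrt n\qquad\text{and}\qquad\vartheta(G_W)\le C\sqrt{|W|L}\quad\text{for all }W\subseteq V.\tag{8}$$

Put $\eta=1/(KL)$ and $\gamma=(\ln(1/\eta)/\sqrt L)^{1/2}$. Then $\gamma\to0$ and $e^{-\gamma\sqrt L}=\eta^{1/\gamma}$. Let $U$ range over the sets of size $\lfloor(1-\gamma)n\rfloor$.

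*Step 1: solutions for subgraphs.* Among the matrices of largest trace in $P(G_U)$, take the unique one of least Frobenius norm. Delete all vertices whose diagonal entry exceeds $L^2/\sqrt n$, and pad with zeros to obtain $X^U\in P(G)$. (Arora and Bhaskara [2] also control the diagonal of optimal solutions, in order to prove concentration of $\vartheta$.) All entries of $X^U$ are at most $L^2/\sqrt n$.

Under (8), the deleted set $W$ has at most $Cn/L^2$ vertices and carries trace at most $\vartheta(G_W)=O(\sqrt{n/L})$. Restricting an optimal matrix of $P(G)$ shows that $\operatorname{avg}_U\vartheta'(G_U)\ge(1-o(1))\vartheta'(G)$. Hence $\overline X=\operatorname{avg}_UX^U\in P(G)$ satisfies
$$\operatorname{trace}\overline X\ge(1-o(1))\vartheta'(G)-O(\sqrt{n/L}).\tag{9}$$

*Step 2: large entries are rare.* Let $F^U$ be the graph of the pairs $\{i,j\}$ with $X^U_{ij}>\eta/\sqrt n$. Let $W$ be the neighborhood of $i$ in $F^U$, and put $t=|W|$. Formulation $(T_n)$ for $G_W$ gives $\mathbf 1^TX^U_W\mathbf 1\le\vartheta(G_W)\operatorname{trace}X^U_W$. Under (8), the Cauchy–Schwarz inequality therefore yields
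$$\frac{t\eta}{\sqrt n}\le\sum_{j\in W}X^U_{ij}\le\big(X^U_{ii}\cdot\mathbf 1^TX^U_W\mathbf 1\big)^{1/2}\le\frac{L^2}{\sqrt n}\big(Ct\sqrt{tL}\big)^{1/2}.$$
Thus $t\le C^2L^9\eta^{-4}\le\eta^{-14}$.

Without assuming (8), let $f^U_{ij}$ be the indicator of the event that $F^U$ contains $\{i,j\}$ and has maximum degree at most $\eta^{-14}$. This is a function of $G_U$. The construction commutes with permutations of $U$, so $\mathbb Ef_{ij}^U\le2\eta^{-14}/n$.

*Step 3: averaging removes them.* Let $g_{ij}=\operatorname{avg}_Uf^U_{ij}$, and call $\{i,j\}$ *bad* if $g_{ij}>\eta^3$. By Lemma 9 and Markov's inequality, the expected number of bad pairs is at most
$$n^2\cdot\eta^{-6}\cdot\frac{4\eta^{-14}}n\cdot\eta^{c/\gamma}=o(n/L^3).$$
So whp (8) holds and there are at most $n/L^3$ bad pairs. Every other pair then satisfies
$$\overline X_{ij}\le\frac{\eta+L^2g_{ij}}{\sqrt n}\le\frac{2\eta}{\sqrt n}=\frac1K\cdot\frac2{L\sqrt n}.$$

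Delete from $\overline X$ all vertices of bad pairs and all vertices $i$ with $\overline X_{ii}<2/(L\sqrt n)$. This reduces the trace by at most $4\sqrt n/L$. Since also $L^2/\sqrt n\le1/K$, the resulting matrix satisfies the hypotheses of Observation 1 with $k=K$. Together with (9), this proves the theorem. ∎

The theorem is asymptotic, but it is consistent with the experiments in [8]. For the random instance there with $150$ vertices, $\vartheta(G)=23.7185$ and the full second level gives $23.4720$. A selection of $2000$ ESCs of order $6$ gives $23.4555$.

### 4.4 Comparison to Other Hierarchies

Let $p=1/2$. Feige and Krauthgamer [6] showed that the semidefinite Lovász–Schrijver hierarchy has value roughly $\sqrt{n/2^k}$ on level $k=o(\log n)$, and that it needs $\Theta(\log n)$ levels. The Lasserre hierarchy is exact on level $\alpha(G)\sim2\log_2n$ at the latest.

Silvestri showed that the Lasserre hierarchy is at least as strong as the ESH, see [8, Section 2.4]. The lower bound of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [3] therefore gives $z_k^{\mathcal E}(G)\ge n^{1/2-o(1)}$ for $k=o(\log n)$. Such a comparison cannot give information beyond logarithmic levels. Theorem 3 shows that on almost all graphs the ESH needs exponentially more levels than these two hierarchies.

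## 5 Conclusions

We determined how large exact subgraphs have to be on dense random graphs. The bounds keep the order of $\vartheta(G)$ up to levels of order $\sqrt n\log n$. They then decrease like $2qn\log_b(k)/k$ and reach $\alpha(G)$ slightly before level $qn$. The ESH and the CESH agree asymptotically in the ranges of Theorems 2(a) and 4, and so do their first exact levels.

Two gaps remain. Between the range of Theorem 4 and level $k_0$, we know the values only up to a constant factor. It would be interesting to know whether they stay at $(1-o(1))\vartheta'(G)$ for all $k=o(\sqrt n\log n)$. Also, for the density-zero set of $n$ with $\alpha^-\ne\alpha^+$, Theorem 3 gives the order of $qn-\rho^{\mathcal E}(G)$ but not its leading constant.

Finally, Lemma 5 rests on a union bound with no obvious counterpart for explicit graphs. It is natural to ask whether the ESH on Paley graphs of prime order $n$ also keeps order $\sqrt n$ up to levels of order $\sqrt n\log n$.
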